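# Limit laws for weighted $L_2$ functionals of the multivariate quantile process of a smooth law on a uniformly convex body, with applications to tests of fit

Claude

*Autonomous unpublished manuscript*

Let $T$ be the Monge–Kantorovich quantile function of a law on $\mathbb R^d$, $d\ge2$, and let $T_n$ be its unsmoothed empirical version. Suppose that this law and the reference law have smooth positive densities on smooth, bounded, uniformly convex domains. For every smooth non-zero matrix weight, we find the limit distribution of the weighted squared $L_2$ norm of $\sqrt n(T_n-T)$, centred at its mean. If $d\le3$, the limit is a weighted sum of centred chi-square variables. If $d\ge4$, the variance diverges, is of order $n^{1-4/d}$ up to logarithmic factors, and the standardized statistic is asymptotically normal. In general these functionals are not optimal transport costs and have no dual formula. The proofs rest instead on pointwise estimates for their first two variations. Under the same assumptions we obtain the null limit law of the weighted correlation test of fit to a multivariate location–scale family and, for $d\le3$, its local power.

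*Keywords:* distributional limit theorems; Laguerre cells; Monge–Kantorovich quantiles; tests of fit to location–scale families; weighted $L_2$ norms

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random vectors in $\mathbb R^d$, $d\ge2$, with law $P$, let $P_n$ be the empirical measure of the first $n$, and fix a reference law $\mu$ with density $\rho$. The *quantile function* of $P$ is the gradient $T=\nabla\varphi$ of a convex function that pushes $\mu$ forward to $P$ (Chernozhukov *et al.* 2017; Hallin *et al.* 2021). Define $T_n$ in the same way from $P_n$. The *quantile process* and its weighted norm are

$$v_n=\sqrt n\,(T_n-T),\qquad \|v_n\|_{2,w}^2=\int w(x)v_n(x)\cdot v_n(x)\,d\mu(x),\tag{1.1}$$

where $w(x)$ is a symmetric matrix. On the line, del Barrio, Giné and Utzet (2005) described the limit laws of $\|v_n\|^2_{2,w}$ and deduced those of the weighted correlation tests of fit. We address both questions for $d\ge2$, under the following standing hypothesis.

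**(H)** *The laws $\mu$ and $P$ have strictly positive $C^\infty$ densities on the closures of bounded, uniformly convex $C^\infty$ domains $\Omega$ and $\Omega'$.*

Under (H), $T$ is a $C^\infty$ diffeomorphism of $\overline\Omega$ onto $\overline{\Omega'}$, and $A:=(\nabla^2\varphi)^{-1}$ is uniformly positive definite (Caffarelli 1996; Urbas 1997).

### 1.1. The $L_2$ norm of the multivariate quantile process

It costs nothing to consider, more generally, $\Gamma_n=\int g(x,T_n(x))\,d\mu(x)$, where $g\in C^\infty(\overline\Omega\times\overline{\Omega'})$ and

$$g(x,y)=w(x)(y-T(x))\cdot(y-T(x))+O(|y-T(x)|^3).\tag{1.2}$$

If the remainder vanishes, then $n\Gamma_n=\|v_n\|_{2,w}^2$. Let $L\phi=-\rho^{-1}\operatorname{div}(\rho A\nabla\phi)$, with the boundary condition that $A\nabla\phi$ be tangent to $\partial\Omega$. Let $G$ be the kernel of $L^{-1}$ on the centred functions in $L_2(\mu)$, and put

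$$K(z,z')=\int w(x)\nabla_xG(x,z)\cdot\nabla_xG(x,z')\,d\mu(x).\tag{1.3}$$

Under (H) and (1.2), with $w\not\equiv0$, we show that there are exactly two cases.

*Case 1.* If $d\le3$, then $K$ is square integrable and
$$n(\Gamma_n-\mathrm E\Gamma_n)\to_d\sum_k\kappa_k(N_k^2-1),$$
where the $\kappa_k$ are the eigenvalues of $K$ and the $N_k$ are independent standard normal variables (Theorem 4.2).

*Case 2.* If $d\ge4$, then $\operatorname{var}(n\Gamma_n)$ tends to infinity, is of order $n^{1-4/d}$ up to powers of $\log n$, and
$$(\Gamma_n-\mathrm E\Gamma_n)/\sqrt{\operatorname{var}\Gamma_n}\to_d N(0,1)$$
(Proposition 4.3 and Theorem 4.4).

These are the counterparts of the Hilbert–Schmidt case and the normal case of del Barrio *et al.* (2005). On the line the tails decide between the two; here the dimension does.

Rates for $\mathrm E\|T_n-T\|^2_{L_2(\mu)}$ are known (Ghosal and Sen 2022; Manole *et al.* 2024). For $d\le3$ there are central limit theorems for the potential (González-Sanz *et al.* 2026) and for smooth functionals of $T_n$ (Kono 2026). The latter give the limit zero under (1.2). Kono also shows that no diverging normalization of $T_n-T$ has a non-zero weak limit in $L_2$, so the continuous mapping theorem is of no help.

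The closest results are those of Feng and Mordant (2026), for $d\le4$, and Feng (2026), for $d\ge5$, on a problem listed in del Barrio *et al.* (2025). They obtain the above dichotomy for the cost $W_2^2(P_n,P)$ when $P$ is uniform on the flat torus. This corresponds to $\mu=P$ and $w=I$, and in that situation $T_n$ minimizes the functional under study. For a general $P$ or a general weight it does not. To our knowledge, no non-degenerate limit law was then available in any dimension $d\ge2$.

The loss of optimality moves the problem up by one derivative. As a function of the masses of the sample points, the cost has the dual potential as its gradient and the inverse of a graph Laplacian as its Hessian. For $\Gamma_n$, the gradient already solves an equation for this Laplacian, with rough data. The Hessian involves the motion of the individual faces of the transport cells. We estimate both pointwise, up to the boundary.

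Several ingredients are borrowed.

- Linearizing transport by a Poisson equation goes back to Caracciolo *et al.* (2014) and Ambrosio *et al.* (2019). Goldman *et al.* (2021) and González-Sanz *et al.* (2026) prove estimates related to our Proposition 2.2.
- The graph Laplacian is that of Kitagawa *et al.* (2019). Its comparison with $L$ uses the consistency of finite volume schemes (Eymard *et al.* 2000), and the truncations follow De Giorgi's method.
- Bounding a transport remainder by the Efron–Stein inequality is due to del Barrio and Loubes (2019).
- Normal approximation through second differences is in the spirit of Chatterjee (2008). Feng (2026) combines interpolation of masses, a Hoeffding lower bound and the martingale central limit theorem for the cost.

We do not treat unbounded supports or evaluate $\mathrm E\Gamma_n$. For $d\ge4$ our variance bounds lose logarithmic factors, which the two papers on the torus avoid for the cost.

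### 1.2. Correlation tests of fit

The quantile function of $a+sX_1$, $s>0$, is $a+sT$. As on the line, fit to a location–scale family can therefore be measured by the weighted correlation between $T_n$ and $T$. For families satisfying (H) and smooth positive scalar weights, we show that the null law of this statistic follows the same dichotomy. For $d\le3$ the test has non-trivial power against every bounded perturbation of the density of order $n^{-1/2}$.

Sections 2 and 3 are deterministic. Section 4 contains the limit theorems, and Section 5 the application to tests.

## 2. Reduction of the empirical potential to the solution of a linear problem

Throughout, $n$ is large and
$$\ell=\log n,\qquad\varepsilon=\ell\,n^{-1/d}.$$
Constants $c,C>0$ depend only on $\mu$, $P$ and $g$. We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le\ell^Cb$. Thus $1/n\le\varepsilon^d\lesssim1/n$. Balls $B(x,r)$ are intersected with $\Omega$.

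Let $p_t$ be the symmetric Markov kernel of $e^{-tL}$ with respect to $\mu$. For derivatives in $(x,z)$ of total order $k\le2$,

$$|\nabla^kp_t(x,z)|\le Ct^{-(d+k)/2}e^{-c|x-z|^2/t},\qquad 0<t\le2,\quad x,z\in\overline\Omega.\tag{2.1}$$

See Garroni and Menaldi (1992, Chapter VI); the mixed derivative follows from symmetry and the semigroup property. As $t\to\infty$, $p_t-1$ and these derivatives decay exponentially. Put
$$S_r=e^{-r^2L},\qquad G_r=\int_{r^2}^\infty(p_t-1)\,dt.$$
Then $G_0=G$, $LG_r(z,\cdot)=p_{r^2}(z,\cdot)-1$ for $r>0$, and

$$|\nabla^kG_r(x,z)|\le C(|x-z|+r)^{2-d-k},\qquad k=1,2,\quad 0\le r\le1.\tag{2.2}$$

The first lemma says that a function whose level sets have small perimeter cannot have only narrow peaks. We write $\mathrm{TV}$ for total variation in $\Omega$.

**Lemma 2.1.** *Let $Y$ have bounded variation, with $\mu(Y>7/8)\ge n^{-2}$ and*
$$\mathrm{TV}\big((Y\wedge a'-a)_+\big)\le\vartheta\,\mu(Y>a-\ell^{-2}),\qquad 3/4\le a<a'\le7/8.$$
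*If $0<r\le1$ and $r\vartheta\le\ell^{-2}$, there is a point $x$ with $Y(x)>3/4$ and $S_r1_{\{Y>3/4\}}(x)\ge9/10$.*

**Proof.** Let $N=\lceil\ell\rceil$ and $a_i=3/4+i/(16N)$. Since $e^{2N}\ge n^2$, some $i<N$ satisfies $\mu(Y>a_{2i})\le e^2\mu(U)$, where $U=\{Y>a_{2i+2}\}$. The function $F=16N(Y\wedge a_{2i+2}-a_{2i+1})_+$ satisfies $1_U\le F\le1_{\{Y>3/4\}}$. By (2.1) and the convexity of $\Omega$,
$$\|S_rF-F\|_{L_1(\mu)}\le Cr\,\mathrm{TV}(F)\le Cr\ell\vartheta\,\mu(U)<\mu(U)/10.$$
Hence $S_rF\ge9/10$ at some point of $U$. □

Call a probability measure $\nu=\sum_{j=1}^nm_j\delta_{z_j}$ on $\Omega$ *admissible* if:

- the points $y_j=T(z_j)$ are distinct and no three are collinear;
- $0<m_j\le2/n$ for all $j$, and $m_j\ge1/n$ for all but at most two $j$;
- $W_\infty(\nu,\mu)\le\varepsilon$, that is, some coupling of $\nu$ and $\mu$ moves no point by more than $\varepsilon$.

The sites $z_j$ with $m_j\ge1/n$ are called *heavy*. All estimates in Sections 2 and 3 are uniform over admissible $\nu$.

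The quantile function $T_\nu$ of $\sum m_j\delta_{y_j}$ is the gradient of a maximum of affine functions with slopes $y_j$. Consequently $T_\nu-T=\nabla f$, where
$$f(x)=\max_j\{\psi_j-\mathcal B(x,z_j)\},\qquad \mathcal B(x,z)=\varphi(x)-\varphi(z)-T(z)\cdot(x-z),$$
and $\psi\in\mathbb R^n$ is normalized by $\int f\,d\mu=0$. Note that $c|x-z|^2\le\mathcal B(x,z)\le C|x-z|^2$. The *cell* $C_j=C_j(\psi)$ is the part of $\Omega$ where the index $j$ attains the maximum. It is convex, $\mu(C_j)=m_j$, and $T_\nu=y_j$ in its interior. The linear approximation to $f$ is
$$u(x)=\int G_\varepsilon(x,z)\,d\nu(z).$$

**Proposition 2.2.** *For admissible $\nu$ we have $\|\nabla u\|_\infty\lesssim\varepsilon$ and $\|f-u\|_\infty\lesssim\varepsilon^2$. Moreover $C_j\subset B(z_j,h)$ for every $j$, where $h=\ell^7\varepsilon$.*

**Proof.** Since $G_\varepsilon(x,\cdot)$ is centred, the coupling of $\nu$ with $\mu$ and (2.2) give $\|\nabla u\|_\infty\le C\ell\varepsilon$. Put
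$$e=f-u,\qquad M=\|e\|_\infty,\qquad e_j=\psi_j-u(z_j),$$
and let $D(x)=|x-z_j|$ on $C_j$.

Take $X$ with law $\mu$ and random indices $J,J'$, both with law $(m_j)$, such that $X\in C_J$ and $|X-z_{J'}|\le\varepsilon$. With $\eta=C\ell\varepsilon$, the definition of $f$ and Young's inequality give

$$e_J\ge e(X)+c_0D(X)^2-\eta^2,\qquad e_{J'}\le e(X)+\eta^2.\tag{2.3}$$

As $J$ and $J'$ have the same law, it follows that

$$|e_j|\le M+\eta^2,\qquad c_0D^2\le2M+2\eta^2,\qquad c_0\mathrm ED^2\le2\eta^2.\tag{2.4}$$

It is therefore enough to show that $M\le\ell^{12}\varepsilon^2$. Suppose the contrary.

We have $|\nabla e|\le CD+\eta$, so Poincaré's inequality gives $\|e\|_2\le C\eta$. Since $e$ is $C$-Lipschitz, $M^{d+2}\le C\eta^2$. Thus $r:=\ell\sqrt M$ satisfies $D+\varepsilon\le r\le1$. We bound $\|S_re\|_\infty$ from below and from above.

*Lower bound.* Let $\alpha=M/\ell^2\ge2\eta^2$. For $a<a'$ put $F(t)=(t\vee a)\wedge(a'+\alpha)$. By (2.3),
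$$\mathrm EF(e+c_0D^2)\le\mathrm EF(e_J+\eta^2)=\mathrm EF(e_{J'}+\eta^2)\le\mathrm EF(e+2\eta^2).$$
Subtracting $\mathrm EF(e)$ yields
$$\int_{\{a<e<a'\}}(c_0D^2\wedge\alpha)\,d\mu\le2\eta^2\mu(a-\alpha<e<a'+\alpha).$$
Since $c_0D^2\le4\ell^2\alpha$, the Cauchy–Schwarz inequality gives
$$\int_{\{a<e<a'\}}|\nabla e|\,d\mu\le C\ell\eta\,\mu(a-\alpha<e<a'+\alpha).$$
Choose the sign so that $Y=\pm e/M$ has supremum 1. Then $\mu(Y>7/8)\ge cM^d\ge n^{-2}$, and Lemma 2.1 applies with $\vartheta=C\ell\eta/M$. It gives $\|S_re\|_\infty\ge M/2$.

*Upper bound.* Fix $x_0$ and put $\omega(x)=e^{-|x-x_0|/r}$. From $\mathrm E\,\omega(z_J)e_J=\mathrm E\,\omega(z_{J'})e_{J'}$, (2.3) and (2.4),
$$\mathrm E\,\omega(X)(c_0D^2-2\eta^2)\le\mathrm E\,\omega(X)(e_J-e_{J'})\le CMr^{-1}\mathrm E\,\omega(X)(D+\varepsilon).$$
Hence, for every $x_0$,

$$\int_{B(x_0,r)}D^2\,d\mu\le Cr^d(M^2r^{-2}+\eta^2)\le Cr^dM/\ell^2.\tag{2.5}$$

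Let $\phi=G_r(x_0,\cdot)$. On $C_j$ we have $z_j-x=A\nabla f+O(D^2)$. By Taylor's formula, (2.2) and (2.5),
$$\int\phi\,d\nu=\int A\nabla\phi\cdot\nabla f\,d\mu+O\Big(\int\frac{D^2\,d\mu}{(|x-x_0|+r)^d}\Big)=S_rf(x_0)+O(M/\ell).$$
On the other hand, by (2.1) and the coupling,
$$\int\phi\,d\nu-S_ru(x_0)=\int_{r^2}^{r^2+\varepsilon^2}\!\!\int(p_t(x_0,\cdot)-1)\,d\nu\,dt=O(\varepsilon^2).$$
Thus $\|S_re\|_\infty\le CM/\ell$, which contradicts the lower bound. □

## 3. First and second variations with respect to the masses

### 3.1. A discrete Neumann problem

Let $\nu$ be admissible. For $j<k$ let $F_{jk}=C_j\cap C_k$. Let $\sigma$ be $\rho$ times $(d-1)$-dimensional measure, and let $\lambda$ be the measure equal to $|y_j-y_k|\sigma$ on each face $F_{jk}$. For a family $\gamma=(\gamma_j)$ of numbers or functions, write
$$\bar\gamma=\gamma_j\ \text{ on }C_j,\qquad \partial\gamma=\frac{\gamma_j-\gamma_k}{|y_j-y_k|},\quad \mathbf n=\frac{y_j-y_k}{|y_j-y_k|}\ \text{ on }F_{jk}.$$
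For a function $\phi$ on $\Omega$, $[\phi]$ denotes the vector $(\phi(z_j))$.

The graph whose edges are the faces of positive measure is connected, because $\Omega$ is. Each cell is convex with diameter at most $2h$, and a ball of radius $r\ge\varepsilon$ contains at most $Cnr^d$ sites. Hence

$$\sum_k\sigma(F_{jk})\lesssim\varepsilon^{d-1},\qquad \sum_k\lambda(F_{jk})\lesssim1/n,\qquad\lambda(B(x,r))\lesssim r^d\quad(r\ge\varepsilon).\tag{3.1}$$

The vector $\mathbf n$ is the inner normal of $C_j$ on $F_{jk}$. Suppose that $\phi\in W^{2,q}(\Omega)$, $q>d$, satisfies the boundary condition, and that the $\gamma_j$ are $C^1$. The divergence theorem on each cell gives

$$\int\partial\gamma\;A\nabla\phi\cdot\mathbf n\,d\lambda=\sum_j\int_{C_j}(\gamma_jL\phi-A\nabla\phi\cdot\nabla\gamma_j)\,d\mu.\tag{3.2}$$

This identity holds for the cells of any $\psi$.

The gradient of $\phi\circ T^{-1}$ is $(A\nabla\phi)\circ T^{-1}$. So, if $\phi=G_r(z,\cdot)$ with $\varepsilon\le r\le1$, and $z_j,z_k\in B(x,8h)$, then

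$$\phi(z_j)-\phi(z_k)-A\nabla\phi(x)\cdot(y_j-y_k)=\tilde O\big(\varepsilon|y_j-y_k|(|x-z|+r)^{-d}\big).\tag{3.3}$$

The next result is our main tool. It requires no lower bound on the size of the faces.

**Proposition 3.1.** *Let $\nu$ be admissible, and let either $b\equiv1$ or $b(x)=(1+|x-x_*|/\varepsilon)^{-d}$ with $x_*\in\Omega$. Let $\beta$ be a function on the faces with $|\beta|\le b$. Suppose that $\theta\in\mathbb R^n$ satisfies $\int\bar\theta\,d\mu=0$ and*

$$\int\partial\theta\,\partial\xi\,d\lambda=\int\beta\,\partial\xi\,d\lambda\qquad\text{for all }\xi\in\mathbb R^n.\tag{3.4}$$

*Put $V(z)=\int\beta\,\partial[G_\varepsilon(z,\cdot)]\,d\lambda$. Then*
$$|\nabla V|\lesssim b,\qquad|\theta_j-V(z_j)|\lesssim\varepsilon\,b(z_j).$$
*In particular, $|\theta_j-\theta_k|\lesssim\varepsilon\,b(z_j)$ whenever $|z_j-z_k|\le5h$.*

**Proof.** Let $\Lambda$ be a large fixed power of $\ell$, and put $r=\Lambda\varepsilon$ and $R=\Lambda^2\varepsilon$. The exponents hidden in $\lesssim$ in Steps 1–3 do not depend on that power. Define $\tilde b$ as $b$, with $R$ in place of $\varepsilon$. Then
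$$b\le\tilde b\le\Lambda^{2d}b,\qquad\tilde b(x)\le\tilde b(x_0)(1+|x-x_0|/R)^d.$$
We also have

$$\int_\Omega(|x-x_0|+\varepsilon)^{-d}\,\tilde b(x)\,dx\le C\ell\,\tilde b(x_0),\tag{3.5}$$

and likewise for $b$. For non-constant $\tilde b$, this follows by splitting the integral at $|x-x_0|=(|x_0-x_*|+R)/2$. Together with (2.2) and (3.1), it proves that $|\nabla V|\lesssim b$.

The vector $e=\theta-[V]$ solves (3.4) with $\beta$ replaced by $\beta'=\beta-\partial[V]$, and $|\beta'|\lesssim\tilde b$. Let $M=\max_j|e_j|/\tilde b(z_j)$. It suffices to prove that $M\le R$, so suppose that $M>R$.

*Step 1: local energy.* Let $\omega(x)=e^{-|x-x_0|/r}$ and test the equation for $e$ with $\xi_j=\omega(z_j)e_j$. Since $r\ge h$, the values of $\omega$ on $F_{jk}$ are comparable with $\omega(z_j)$ and $\omega(z_k)$, and $|\partial[\omega]|\le C\omega/r$. Young's inequality and (3.1) give
$$\int\omega|\partial e|^2d\lambda\le C\int\omega\,(\beta'^2+M^2r^{-2}\tilde b^2)\,d\lambda\lesssim r^d\,\tilde b(x_0)^2M^2/r^2.$$
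Consequently, for every $x_0$,

$$\int_{B(x_0,r)}|\partial\theta|\,d\lambda\lesssim r^d\,\tilde b(x_0)M/r.\tag{3.6}$$

*Step 2: local averages are small.* Let $\phi=G_r(x_0,\cdot)$. By (3.2), (3.3) and (3.4),
$$S_r\bar\theta(x_0)=\int\partial\theta\,A\nabla\phi\cdot\mathbf n\,d\lambda=\int\beta\,\partial[\phi]\,d\lambda+\tilde O\Big(\varepsilon\int\frac{|\partial\theta|\,d\lambda}{(|x-x_0|+r)^d}\Big).$$
By (3.5) and (3.6), the error is $\tilde O(\tilde b(x_0)M/\Lambda)$. By (2.1),
$$\int\beta\,\partial[\phi]\,d\lambda-S_rV(x_0)=\int_{r^2}^{r^2+\varepsilon^2}\!\!\int\beta\,\partial[p_t(x_0,\cdot)]\,d\lambda\,dt=\tilde O(\varepsilon\tilde b(x_0)).$$
Finally, $|V-V(z_j)|\lesssim\varepsilon\tilde b$ on $C_j$, and $S_r\tilde b\le C\tilde b$. Altogether,

$$|S_r\bar e|\lesssim\tilde b\,M/\Lambda.\tag{3.7}$$

*Step 3: some local average is large.* Changing all signs if necessary, choose $i$ with $e_i=M\tilde b(z_i)=:M_0$. Put
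$$q(x)=(1+|x-z_i|/R)^d,\qquad Y_j=e_j/M_0+2-2q(z_j).$$
Then $|e_j|\le M_0q(z_j)$, $Y_i=1$ and $Y_j\le2-q(z_j)$. The vector $Y$ solves (3.4) with datum $\beta''=\beta'/M_0-2\partial[q]$. On the faces of every cell with $Y_j>1/2$ we have $|\beta''|\lesssim1/R$.

Test this equation with the indicator of a non-empty proper set $U$ of indices on which $Y>1/2$. This shows that some face joins $j\in U$ to $k\notin U$ with $Y_k\ge Y_j-\tilde O(h/R)$. Starting from $U=\{i\}$ and adjoining $k$, we reach a heavy site with $Y_k>7/8$ in at most two steps. Hence
$$\mu(\bar Y>7/8)\ge1/n,\qquad\#\{j:Y_j>a\}\le3n\,\mu(\bar Y>a)\quad(a\le7/8).$$

Next test with $\xi=(Y\wedge a'-a)_+$, where $3/4\le a<a'\le7/8$. Since $|\partial\xi|^2\le\partial Y\,\partial\xi$, the Cauchy–Schwarz inequality and (3.1) give
$$\mathrm{TV}(\bar\xi)\le C\int|\partial\xi|\,d\lambda\lesssim R^{-1}\lambda(\partial\xi\ne0)\lesssim R^{-1}\mu(\bar Y>a).$$
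As $r/R=1/\Lambda$, Lemma 2.1 applies to $\bar Y$ when $\Lambda$ is a large enough power of $\ell$. Let $x$ be the point it provides.

Where $Y_j>3/4$ we have $e_j>3M_0/4$ and $q(z_j)<5/4$. Everywhere, $e_j\ge-M_0q(z_j)$. Since $q$ varies on the scale $R$ and $r/R\to0$, (2.1) yields
$$S_r\bar e(x)\ge\big(\tfrac34\cdot\tfrac9{10}-\tfrac54\cdot\tfrac1{10}-o(1)\big)M_0\ge M_0/2.$$
But $\tilde b(x)\le2\tilde b(z_i)$, so (3.7) gives $S_r\bar e(x)\lesssim M_0/\Lambda$. This is a contradiction for large $\Lambda$. □

### 3.2. The first variation

Define $K_r$ by (1.3) with $G_r$ in place of $G$, and set
$$\Gamma(\nu)=\int g(x,T_\nu(x))\,d\mu(x),\qquad Q_r(\nu)=\iint K_r\,d\nu\,d\nu,\qquad\Psi=\Gamma-Q_\varepsilon.$$
Thus $Q_\varepsilon(\nu)=\int w\nabla u\cdot\nabla u\,d\mu$. We keep the sites fixed and regard these quantities as functions of $m=(m_j)$. They are continuous on the closed simplex, by the stability of optimal couplings. Let $\mathbf 1_a$ denote the $a$th vertex of the simplex.

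For smooth $\gamma_j$ put $J_\gamma(\psi)=\sum_j\int_{C_j(\psi)}\gamma_j\,d\mu$. Where all cells have positive mass, $J_\gamma$ is $C^1$ and

$$J_\gamma'(\psi)\xi=\int\partial\gamma\,\partial\xi\,d\lambda.\tag{3.8}$$

This is the formula for the derivative of the cell masses (Kitagawa *et al.* 2019, Theorem 1.3), applied to the densities $\rho$ and $(C+\gamma_j)\rho$.

Since the graph is connected, $\psi\mapsto m$ is a local diffeomorphism modulo constants. Write $g_j=g(\cdot,y_j)$. By (3.8), $\Gamma$ is $C^1$ in the open simplex, and its gradient $\theta$ is the solution of (3.4) with $\beta=\partial g$. From (1.2),

$$\begin{aligned}\nabla g_j&=-2A^{-1}w\,(y_j-T)+O(|y_j-T|^2),\\ \nabla^2g_j&=2A^{-1}wA^{-1}+O(|y_j-T|).\end{aligned}\tag{3.9}$$

**Proposition 3.2.** *For admissible $\nu$ and every $a$, $|\Psi'(m)(\mathbf 1_a-m)|\lesssim\varepsilon^2$. Moreover, $|\theta_j-\theta_k|\lesssim\varepsilon^2$ if $|z_j-z_k|\le5h$.*

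**Proof.** By (1.2), $|\partial g|\le Ch$ on the faces. Proposition 3.1 gives the second assertion. With $\phi=G_\varepsilon(z_a,\cdot)$, it also gives
$$\theta_a=\int\partial g\,\partial[\phi]\,d\lambda+\tilde O(\varepsilon^2).$$
By (3.3), replacing $\partial[\phi]$ by $A\nabla\phi\cdot\mathbf n$ costs $\tilde O(\varepsilon^2)$. On $C_j$ we have $|g_j|\le Ch^2$ and $y_j-T=\nabla f$. So (3.2) and (3.9) yield
$$\theta_a=2\int w\nabla f\cdot\nabla\phi\,d\mu+\tilde O(\varepsilon^2).$$
By (2.2), $\int_\Omega(|\nabla\phi|+|\nabla^2\phi|)+\int_{\partial\Omega}|\nabla\phi|\le C\ell$. Integration by parts and Proposition 2.2 therefore allow us to replace $f$ by $u$. Since $2\int w\nabla u\cdot\nabla\phi\,d\mu=\partial Q_\varepsilon/\partial m_a$, the result follows. □

### 3.3. The second variation

This subsection is needed only for $d\ge4$. Put
$$\phi_a=G_\varepsilon(z_a,\cdot),\qquad H_a=A\nabla\phi_a,\qquad R_a(x)=|x-z_a|+\varepsilon,\qquad M_a=(nm_a)^{1/d-1}\ge\tfrac12.$$
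Let $\xi^a$ be the derivative of $\psi$ when $m$ moves in the direction $\mathbf 1_a-m$. By (3.8),
$$\int\partial\xi^a\,\partial\xi\,d\lambda=\xi_a-\int\bar\xi\,d\mu\qquad\text{for all }\xi.$$

**Lemma 3.3.** *If $\nu$ is admissible, $|z_j-z_k|\le5h$ and $x\in B(z_j,3h)$, then*
$$|\xi^a_j-\xi^a_k-H_a(x)\cdot(y_j-y_k)|\lesssim M_a\varepsilon^2R_a(x)^{-d}.$$
*In particular, $|\xi^a_j-\xi^a_k|\lesssim M_a\varepsilon R_a(x)^{1-d}$.*

**Proof.** Let $\phi^0=m_a^{-1}\int_{C_a}G(\cdot,z)\,d\mu(z)$. It belongs to every $W^{2,q}$, $q<\infty$, and $L\phi^0=m_a^{-1}1_{C_a}-1$. By (3.2), $\xi^a-[\phi_a]$ solves (3.4) with $\beta=A\nabla\phi^0\cdot\mathbf n-\partial[\phi_a]$.

For every $x$,
$$|\nabla\phi^0(x)|\le Cm_a^{-1}\int_{C_a}|x-z|^{1-d}dz\le Cm_a^{1/d-1}\lesssim M_a\varepsilon^{1-d}.$$
If $|x-z_a|>2h$, then (2.1) and (2.2) show that both $\nabla\phi^0(x)$ and $\nabla\phi_a(x)$ are within $ChR_a(x)^{-d}$ of $\nabla_xG(x,z_a)$. With (3.3), this gives $|\beta|\lesssim M_a\varepsilon R_a^{-d}$ on all faces. Now apply Proposition 3.1 with $x_*=z_a$, and then (3.3) once more. □

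Let $d_{jkl}$ be the distance from $y_l$ to the line through $y_j$ and $y_k$.

**Lemma 3.4.** *Let $d\ge3$. Suppose that each $C_l(\psi)$ has positive mass and lies in $B(z_l,h)$. Let $q\in C^1(\overline\Omega)$ and $\xi\in\mathbb R^n$. Then the upper and lower derivatives at $0$ of $t\mapsto\int_{F_{jk}(\psi+t\xi)}q\,d\sigma$ are bounded in absolute value by*
$$Ch^{d-2}\sup_{B(z_j,3h)}(|q|+h|\nabla q|)\;\frac{\max_l|\xi_l-\xi_j|}{|y_j-y_k|}\Big(1+\sum_{l\ne j,k}\frac h{d_{jkl}}+\frac{1_{\{\operatorname{dist}(z_j,\partial\Omega)\le3h\}}}h\Big),$$
*where $l$ ranges over the sites in $B(z_j,5h)$. They vanish if $z_k$ is not among these sites.*

**Proof.** For small $t$, every cell stays within $2h$ of its site, by compactness. This proves the last assertion.

The hyperplane $\Pi$ on which the indices $j$ and $k$ tie is translated by $tv$, where $v\perp\Pi$ and $|v|=|\xi_j-\xi_k|/|y_j-y_k|$. We compare $x\in\Pi$ with $x+tv$. The pairs in which both points belong to their respective faces account for the term 1 in the bracket.

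Suppose that both points lie in $\Omega$ and only one belongs to its face. Then, for some $l\ne j,k$ in the stated range, the difference of the affine functions with indices $l$ and $j$ changes sign. Its change is at most $|t|(|\xi_l-\xi_j|+Ch|v|)$, and its gradient along $\Pi$ has length $d_{jkl}$. So $x$ lies in a slab of $\Pi$ whose width is at most twice the ratio of these two numbers. This gives the sum over $l$.

It remains to consider the pairs with exactly one point in $\Omega$. These $x$ lie in the projection of the part of $\partial\Omega$ that is between $\Pi$ and $\Pi+tv$ and within $3h$ of $z_j$. Let a hyperplane parallel to $\Pi$ cut $\Omega$ in a convex set of diameter $D$, and let it meet $\partial\Omega$ at some point at the angle $\alpha$. By uniform convexity, $\Omega$ lies in a ball of fixed radius tangent at that point, so $D\le C\sin\alpha$. The relevant part of the boundary of the section has $(d-2)$-dimensional measure at most $C(h\wedge D)^{d-2}$. By the coarea formula, the area to be bounded is at most
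$$C|tv|\sup_{D>0}(h\wedge D)^{d-2}/D\le C|tv|h^{d-3}.\qquad\square$$

The proof does not use the value of $h$. Taking $h=\operatorname{diam}\Omega$ shows that each $J_\gamma'$ is locally Lipschitz, and hence so is $\Psi'$ in the open simplex.

The effect of close or nearly collinear sites, and of the boundary, is collected in the function
$$\Theta(x)=\big(1+\varepsilon^{-1}1_{\{\operatorname{dist}(x,\partial\Omega)\le6h\}}\big)\Big(1+\sum_{j\ne k}\frac{\varepsilon^2}{|y_j-y_k|^2}\Big(1+\sum_{l\ne j,k}\frac\varepsilon{d_{jkl}}\Big)\Big),$$
where all indices refer to sites in $B(x,6h)$. It depends on the sites only, not on the cells. Put
$$I_{ab}=\int_\Omega\Theta\,\big(R_a^{-d}R_b^{1-d}+R_a^{1-d}R_b^{-d}\big)\,dx\ \ge c.$$

**Proposition 3.5.** *If $d\ge3$ and $\nu$ is admissible, then*
$$\limsup_{t\to0}\frac1{|t|}\Big|\big(\Psi'(m+t(\mathbf 1_b-m))-\Psi'(m)\big)(\mathbf 1_a-m)\Big|\lesssim M_aM_b\,\varepsilon I_{ab}.$$

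**Proof.** Freeze the gradient $\theta$ at $m$ and put $\gamma_j=g_j-\theta_j$. Then $J_\gamma=\Gamma-\theta\cdot m$, and $J'_\gamma$ vanishes at $\psi$. Since $J'_\gamma$ is locally Lipschitz,
$$\big(\Gamma'(m+t(\mathbf 1_b-m))-\Gamma'(m)\big)(\mathbf 1_a-m)=J'_\gamma(\psi+t\xi^b)\xi^a+o(t).$$
By (3.8) and (3.2), for all $\tilde\psi$ near $\psi$,

$$J_\gamma'(\tilde\psi)\xi^a=\sum_{j<k}\int_{F_{jk}(\tilde\psi)}q_{jk}\,d\sigma+J_{\gamma L\phi_a}(\tilde\psi)+J_{\gamma^*}(\tilde\psi),\tag{3.10}$$

where
$$q_{jk}=(\gamma_j-\gamma_k)\,\frac{\xi^a_j-\xi^a_k-H_a\cdot(y_j-y_k)}{|y_j-y_k|},\qquad\gamma_j^*=-H_a\cdot\nabla g_j.$$
We differentiate the three terms in the direction $\xi^b$. Sums over $j$ are converted into integrals by averaging over $x\in B(z_j,h)$.

*First term.* If $|z_j-z_k|\le5h$, Proposition 3.2 gives $|\gamma_j-\gamma_k|\lesssim\varepsilon^2$ on $B(z_j,3h)$, and the gradient of this difference is $\tilde O(\varepsilon)$. By Lemma 3.3 and (2.2), on that ball,
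$$|q_{jk}|+h|\nabla q_{jk}|\lesssim M_a\varepsilon^4R_a^{-d}/|y_j-y_k|.$$
By Lemmas 3.3 and 3.4, the pair $(j,k)$ therefore contributes
$$\tilde O\big(M_aM_b\,\varepsilon^{d+1}R_a^{-d}R_b^{1-d}\,\varepsilon^2|y_j-y_k|^{-2}\big)$$
times the bracket in Lemma 3.4. The total is $\tilde O(M_aM_b\varepsilon I_{ab})$.

*Second term.* Its derivative is $\int L\phi_a\,\partial\gamma\,\partial\xi^b\,d\lambda$. Since $|L\phi_a|\le CR_a^{-d}$, the face $F_{jk}$ contributes
$$\tilde O\big(M_b\,\varepsilon^{d+1}R_a^{-d}R_b^{1-d}\,\varepsilon|y_j-y_k|^{-1}\big).$$
The total is $\tilde O(M_b\varepsilon I_{ab})$.

*Third term.* Its derivative is $\int\partial\gamma^*\,\partial\xi^b\,d\lambda$, and $|\partial\gamma^*|\le CR_a^{1-d}$. By Lemma 3.3, replacing $\partial\xi^b$ by $H_b\cdot\mathbf n$ costs $\tilde O(M_b\varepsilon I_{ab})$. By (3.2), the resulting integral is
$$\sum_j\int_{C_j}\big(\gamma_j^*L\phi_b+H_b\cdot\nabla(H_a\cdot\nabla g_j)\big)\,d\mu.$$
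On $C_j$ we have $|\nabla g_j|\le Ch$ and, by (3.9),
$$\nabla^2g_jH_a\cdot H_b=2w\nabla\phi_a\cdot\nabla\phi_b+O(h|H_a||H_b|).$$
So the sum equals $2K_\varepsilon(z_a,z_b)+\tilde O(\varepsilon I_{ab})$.

Finally, the corresponding second derivative of $Q_\varepsilon$ is
$$2\int w\nabla(\phi_a-u)\cdot\nabla(\phi_b-u)\,d\mu=2K_\varepsilon(z_a,z_b)+\tilde O(\varepsilon),$$
because $|\nabla u|\lesssim\varepsilon$. Subtracting proves the proposition. □

## 4. Limit theorems for the weighted $L_2$ functionals

The variables $Z_i=T^{-1}(X_i)$ are independent with law $\mu$. Let $\mu_n$ be their empirical measure, so that $\Gamma_n=\Gamma(\mu_n)$. We take the $Z_i$ as sites.

Let $\mathcal A_n$ be the event that $W_\infty(\mu_n,\mu)\le\varepsilon/2$, that no three $X_i$ are collinear, and that $\min_{i\ne k}|X_i-X_k|\ge n^{-20}$. For a density bounded away from $0$ and $\infty$ on a bounded connected Lipschitz domain, García Trillos and Slepčev (2015, Theorem 1.1) prove the following. For any fixed $\alpha$, outside an event of probability $O(n^{-\alpha})$, the distance $W_\infty(\mu_n,\mu)$ is $O(\ell^{3/4}n^{-1/2})$ if $d=2$ and $O((\ell/n)^{1/d})$ if $d\ge3$. Therefore $\Pr(\mathcal A_n^c)\le n^{-20}$. In particular, Proposition 2.2 gives $\mathrm E|\Gamma_n|\lesssim\varepsilon^2$.

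By (2.2),

$$|K_r(z,z')|\le C(|z-z'|+r)^{2-d}\quad(d\ge3),\tag{4.1}$$

and for $d=2$ the bound is $C(1+|\log(|z-z'|+r)|)$. Thus $|\Psi|\le Cn$ always. The kernel $K_r$ is centred in each variable, so

$$\operatorname{var}(nQ_r(\mu_n))=2(1-1/n)\|K_r\|_2^2+n^{-1}\operatorname{var}K_r(Z_1,Z_1).\tag{4.2}$$

Let $\Psi_i$ and $\Psi_{ik}$ be the values of $\Psi$ at the empirical measures of the sample without $Z_i$, and without $Z_i$ and $Z_k$. Put
$$D_i\Psi=\Psi(\mu_n)-\Psi_i,\qquad D_{ik}\Psi=\Psi(\mu_n)-\Psi_i-\Psi_k+\Psi_{ik}.$$

**Lemma 4.1.** *On $\mathcal A_n$ we have $|D_i\Psi|+|D_{ik}\Psi|\lesssim\varepsilon^2/n$ and, if $d\ge3$, $|D_{ik}\Psi|\lesssim n^{-2}\varepsilon I_{ik}$. Moreover, for every $d\ge2$,*

$$\operatorname{var}\big(\Gamma_n-Q_\varepsilon(\mu_n)\big)\lesssim\varepsilon^4/n.\tag{4.3}$$

**Proof.** For $s,t\in(0,1]$ put $S=n-2+s+t$. Let $\nu$ give mass $s/S$ to $Z_i$, mass $t/S$ to $Z_k$ and mass $1/S$ to each other point. On $\mathcal A_n$, every non-empty closed set $B\subset\overline\Omega$ satisfies $\nu(B)\le\mu(B^{\varepsilon/2})+3/n$, where superscripts denote closed neighbourhoods. Either $B^\varepsilon\supset\Omega$, or $B^\varepsilon\setminus B^{\varepsilon/2}$ contains a ball of radius $\varepsilon/4$ centred in $\overline\Omega$, whose mass exceeds $3/n$. In both cases $\nu(B)\le\mu(B^\varepsilon)$. By Strassen's theorem, $\nu$ is admissible.

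We have $\partial_s\Psi=S^{-1}\Psi'(m)(\mathbf 1_i-m)$ and $\partial_tm=S^{-1}(\mathbf 1_k-m)$. Propositions 3.2 and 3.5 give
$$|\partial_s\Psi|\lesssim\varepsilon^2/n,\qquad|\partial_t\partial_s\Psi|\lesssim n^{-2}(st)^{1/d-1}\varepsilon I_{ik},$$
the latter for $d\ge3$ and almost every $t$. Integration proves the first assertions. The Efron–Stein inequality, in the form $\operatorname{var}\Psi(\mu_n)\le\sum_i\mathrm E(D_i\Psi)^2$, gives (4.3). □

We shall also use the following test functions. Suppose $w\not\equiv0$. After changing the sign of $g$ if necessary, $w(x_0)$ has a positive eigenvalue at some $x_0\in\Omega$. Take a smooth function $\phi_*$, supported in the unit ball, that oscillates rapidly along a corresponding eigenvector, so that $\int w(x_0)\nabla\phi_*\cdot\nabla\phi_*\,dx>0$. By continuity there is a ball $B_0$, with closure in $\Omega$, such that every $\phi=\phi_*((\cdot-x)/r)$ with $B(x,r)\subset B_0$ satisfies

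$$\int w\nabla\phi\cdot\nabla\phi\,d\mu\ge cr^{d-2},\qquad\|\nabla\phi\|_2^2\le Cr^{d-2},\qquad\|L\phi\|_2^2\le Cr^{d-4}.\tag{4.4}$$

### 4.1. Dimensions two and three

**Theorem 4.2.** *Assume* (H) *and* (1.2)*, with $w\not\equiv0$ and $d\in\{2,3\}$. Then $0<\sum\kappa_k^2<\infty$, $\operatorname{var}(n\Gamma_n)\to2\sum\kappa_k^2$, and*
$$n(\Gamma_n-\mathrm E\Gamma_n)=\frac1n\sum_{i\ne k}K(Z_i,Z_k)+o_{L_2}(1)\ \to_d\ \sum_k\kappa_k(N_k^2-1).$$

**Proof.** By (4.1), $K\in L_2(\mu\otimes\mu)$. It is not zero, because $\langle KL\phi,L\phi\rangle=\int w\nabla\phi\cdot\nabla\phi\,d\mu$ for the functions in (4.4).

The quantity $n\varepsilon^4$ tends to zero at a polynomial rate. By (4.3), we may therefore replace $\Gamma_n$ by $Q_\varepsilon(\mu_n)$. The diagonal terms of $nQ_\varepsilon(\mu_n)$ have total variance $\tilde O(\varepsilon^{4-2d}/n)\to0$. Also $K_\varepsilon=S_\varepsilon KS_\varepsilon\to K$ in $L_2(\mu\otimes\mu)$. This proves the expansion, and with it the convergence of the variance.

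For a centred, symmetric, square integrable kernel, the degenerate $U$-statistic in the expansion has the stated limit (Gregory 1977). □

### 4.2. Dimensions four and higher

We first record two moment bounds for $\Theta$, valid for $d\ge4$. Let $\Theta_0$ be the second factor in its definition. Then

$$\mathrm E(\Theta_0(x)\mid Z_1,Z_2)\lesssim1+\frac{\varepsilon^2}{|Z_1-Z_2|^2},\qquad\mathrm E\,1_{\mathcal A_n}\!\int_\Omega\Theta^2dx\lesssim\frac1\varepsilon.\tag{4.5}$$

For the first bound, each index other than 1 and 2 contributes $n$ times an integral over a ball of volume $\tilde O(1/n)$. If $l$ is such an index, integrate over $y_l$ first; the inverse distance to a line is locally integrable. Otherwise one of $j,k$, say $k$, is such an index. Write $d_{jkl}=|y_l-y_j|\sin\alpha$, where $\alpha$ is the angle at $y_j$, and integrate over $y_k$ in polar coordinates about $y_j$. What remains is a term $\varepsilon^2|y_j-y_k|^{-2}$ or $\varepsilon|y_j-y_l|^{-1}$. It is integrable unless its indices are 1 and 2.

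For the second bound, on $\mathcal A_n$ the sum $\Theta_0(x)$ has $\tilde O(1)$ terms, so we may square it term by term. The function $d_{jkl}^{-2}$ is locally integrable in $y_l$ because $d\ge4$. The integral of $|y_j-y_k|^{-4}$ over $n^{-20}\le|y_j-y_k|\le Ch$ is $\tilde O(\varepsilon^{d-4})$. Hence $\mathrm E1_{\mathcal A_n}\Theta_0(x)^2\lesssim1$. Since the boundary layer has volume $O(h)$, (4.5) follows.

**Proposition 4.3.** *Assume* (H) *and* (1.2)*, with $w\not\equiv0$ and $d\ge4$. Then, for large $n$,*
$$\max\big(c\,\ell,\ \ell^{-C}n^{1-4/d}\big)\le\operatorname{var}(n\Gamma_n)\le\ell^Cn^{1-4/d}.$$

**Proof.** The upper bound follows from (4.1)–(4.3).

Let $\mathcal K$ be $n^2$ times the kernel of order two in the Hoeffding decomposition of $\Gamma_n$. Then $\operatorname{var}(n\Gamma_n)\ge\|\mathcal K\|_2^2/4$. For a centred function $\zeta$,
$$\langle\mathcal K\zeta,\zeta\rangle=n^2\mathrm E\,\Gamma_n\zeta(Z_1)\zeta(Z_2)=2\langle K_\varepsilon\zeta,\zeta\rangle+n^2\mathrm E\,(D_{12}\Psi)\zeta(Z_1)\zeta(Z_2).$$
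We have $\int R_1^{-d}R_2^{1-d}dx\lesssim(|Z_1-Z_2|+\varepsilon)^{1-d}$. If $Z_1,Z_2\in B_0$, then $R_1$ and $R_2$ are bounded below in the boundary layer. So (4.5) gives $\mathrm E(I_{12}\mid Z_1,Z_2)\lesssim|Z_1-Z_2|^{1-d}$ for such points. Suppose that $\zeta$ is supported in a subset of $B_0$ of diameter at most $D$, where $D\ge\varepsilon$. Lemma 4.1 and Schur's test yield

$$|\langle(\mathcal K-2K_\varepsilon)\zeta,\zeta\rangle|\lesssim\varepsilon D\,\|\zeta\|_2^2.\tag{4.6}$$

Here $\mathcal A_n^c$ contributes only $O(n^{-7})\|\zeta\|_2^2$, by the Cauchy–Schwarz inequality.

For small $r$, choose at least $cr^{-d}$ functions as in (4.4) with disjoint supports. Let $\phi$ be in their span and put $\zeta=L\phi$. Then
$$\langle K_\varepsilon\zeta,\zeta\rangle=\int w\nabla S_\varepsilon\phi\cdot\nabla S_\varepsilon\phi\,d\mu.$$
By the spectral theorem, $\|\nabla(S_\varepsilon\phi-\phi)\|_2\le C\varepsilon\|\zeta\|_2$. Hence (4.4) gives $\langle K_\varepsilon\zeta,\zeta\rangle\ge cr^2\|\zeta\|_2^2$ as soon as $r\ge C\varepsilon$.

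First let $r/\varepsilon$ be a large power of $\ell$. Apply (4.6), with $D=2r$, to each of the chosen functions separately. We obtain $cr^{-d}$ orthonormal functions $\zeta$ with $\langle\mathcal K\zeta,\zeta\rangle\ge cr^2$. Thus $\|\mathcal K\|_2^2\ge cr^{4-d}\ge\ell^{-C}n^{1-4/d}$. This settles the case $d\ge5$.

For $d=4$, take in addition any small $r\ge\varepsilon^{1/3}$ and apply (4.6) on the whole span. By the minimax principle, $\mathcal K$ has at least $cr^{-4}$ eigenvalues larger than $cr^2$. So its $k$th largest eigenvalue is at least $ck^{-1/2}$ for $C\le k\le c\varepsilon^{-4/3}$. Therefore $\|\mathcal K\|_2^2\ge c\ell$. □

**Theorem 4.4.** *Assume* (H) *and* (1.2)*, with $w\not\equiv0$ and $d\ge4$. Then*
$$\frac{\Gamma_n-\mathrm E\Gamma_n}{\sqrt{\operatorname{var}\Gamma_n}}\to_dN(0,1).$$

**Proof.** Let $\tau=\ell^{-\alpha}$, where $\alpha$ is large and fixed. The exponents hidden in $\lesssim$ below do not depend on $\alpha$. By (4.1) and (4.2), $\operatorname{var}(nQ_\tau(\mu_n))$ is $O(\log\ell)$ if $d=4$, and is at most a power of $\ell$ if $d\ge5$. By Proposition 4.3, it suffices to prove asymptotic normality of
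$$F=\Gamma_n-Q_\tau(\mu_n)=\Psi(\mu_n)+U,$$
where
$$U=n^{-2}\sum_{i,k}K^*(Z_i,Z_k),\qquad K^*=K_\varepsilon-K_\tau.$$
The same proposition shows that $s^2:=\operatorname{var}F\ge\ell^{-C}\varepsilon^4/n$.

Define $U_i$ and $U_{ik}$ by dropping from $U$ the terms that contain the indicated indices. Put $F_i=\Psi_i+U_i$ and $F_{ik}=\Psi_{ik}+U_{ik}$, and define $D_iF$ and $D_{ik}F$ as before.

*Bounds on the differences.* Given $Z_i$, the variables $K^*(Z_i,Z_k)$, $k\ne i$, are independent and centred. By (4.1), $|K^*|\le Cn\varepsilon^2$, and the variances of these variables sum to $\tilde O(n^2\varepsilon^4)$. Bernstein's inequality and Lemma 4.1 give a number $a\lesssim\varepsilon^2/n$ such that

$$D^*:=\max_i|D_iF|+\max_{i\ne k}|D_{ik}F|\le a\tag{4.7}$$

outside an event of probability $O(n^{-20})$. In any case $D^*\le Cn$.

By (2.1),
$$|\nabla_x(G_\varepsilon-G_\tau)(x,z)|\le C\int_{\varepsilon^2}^{\tau^2}t^{-(d+1)/2}e^{-c|x-z|^2/t}\,dt.$$
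On $\mathcal A_n$, the integral of this bound against $d\mu(x)$, or against $d\mu_n(z)$, is at most $C\tau$. The corresponding integrals of $|\nabla_xG_\varepsilon|$ and $|\nabla_xG_\tau|$ are at most $C$. Hence $\sum_{i\ne k}|D_{ik}U|\le C\tau/n$.

On $\mathcal A_n$ we also have $n^{-1}\sum_iR_i^{-d}\lesssim1$ everywhere. So Lemma 4.1 gives
$$\sum_{i\ne k}|D_{ik}\Psi|\lesssim\frac\varepsilon n\int\Theta R_k^{-d}\,dx.$$
By the Cauchy–Schwarz inequality and (4.5),

$$\sum_k\mathrm E\Big(\sum_{i\ne k}|D_{ik}F|\Big)^2\lesssim\frac{\varepsilon^2}n\,\mathrm E1_{\mathcal A_n}\!\int\Theta^2dx+\frac{\tau^2}n+n^{-15}\lesssim\frac{\varepsilon+\tau^2}n.\tag{4.8}$$

*The martingale.* Let $\mathrm E_i$ denote conditional expectation given $Z_1,\dots,Z_i$. Put
$$\Delta_i=(\mathrm E_i-\mathrm E_{i-1})F,\qquad\Delta_i^k=(\mathrm E_i-\mathrm E_{i-1})F_k\quad(i\ne k).$$
The operator $\mathrm E_i-\mathrm E_{i-1}$ annihilates variables that do not depend on $Z_i$. Hence, with $Y=\max_i\mathrm E_iD^*$,
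$$|\Delta_i|\vee|\Delta_i^k|\le2Y,\qquad\sum_{i\ne k}|\Delta_i-\Delta_i^k|\le W_k:=\sum_{i\ne k}(\mathrm E_i+\mathrm E_{i-1})|D_{ik}F|.$$

By (4.7) and Doob's inequality, $\mathrm E(Y-a)_+^2=O(n^{-18})$. The dual form of Doob's inequality states that $\|\sum_i\mathrm E_iV_i\|_2\le2\|\sum_iV_i\|_2$ for $V_i\ge0$. It shows that $\sum_k\mathrm EW_k^2$ satisfies the bound (4.8). Also $Y\le Cn$ and $W_k\le Cn^2$.

The variable $\sum_{i\ne k}(\Delta_i^k)^2$ does not depend on $Z_k$. The Efron–Stein inequality therefore gives
$$\operatorname{var}\Big(\sum_i\Delta_i^2\Big)\le C\sum_k\mathrm E(Y^4+Y^2W_k^2)\lesssim\frac{\varepsilon^4(\varepsilon+\tau^2)}{n^3}.$$
Since $n\varepsilon^4\ge1$, division by $s^4$ leaves $\tilde O(\varepsilon+\tau^2)$. This tends to zero if $\alpha$ is large enough.

Thus $s^{-2}\sum_i\Delta_i^2\to1$ in probability. Moreover $s^{-2}\mathrm E\max_i\Delta_i^2\lesssim1/n$. These two conditions imply $s^{-1}\sum_i\Delta_i\to_dN(0,1)$, by the martingale central limit theorem (Hall and Heyde 1980, Theorem 3.2). □

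**Remark 4.1.** The upper bounds on the variance do not need $w\not\equiv0$. Also, Proposition 4.3 and Theorem 4.4 remain true for $\Gamma_n+n^{-1}\sum_i\chi^{(n)}(Z_i)$ whenever the non-random functions $\chi^{(n)}$ satisfy $\|\chi^{(n)}\|_\infty\lesssim\varepsilon^2$. Indeed, the added term has variance $\tilde O(\varepsilon^4/n)$, changes $D_iF$ by $\tilde O(\varepsilon^2/n)$, and affects neither $\mathcal K$ nor $D_{ik}F$.

**Example 4.1.** Under (H), Theorems 4.2 and 4.4 cover the following statistics.

- The integrated squared error $\int|T_n-T|^2d\mu$ of the plug-in estimator of the transport map. Here $w=I$.
- The same error on the scale of the ranks, $\int|T^{-1}(T_n(x))-x|^2d\mu(x)$, a multivariate Cramér–von Mises statistic. Here $w=A^2$.
- The cost $W_2^2(P_n,P)$, obtained with $\mu=P$ and $w=I$. Then $K=G$, and the $\kappa_k$ are the reciprocals of the non-zero eigenvalues of $L$.

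## 5. Weighted correlation tests of fit to multivariate location–scale families

Let $\mathcal H$ be the family of laws of $a+sX_1$, with $a\in\mathbb R^d$ and $s>0$. Let $w$ be a strictly positive scalar function in $C^\infty(\overline\Omega)$ with $\int w\,d\mu=1$. Write $\langle\cdot,\cdot\rangle_w$ for the inner product of vector fields in $L_2(w\,d\mu)$.

Choose the member $P$ of $\mathcal H$ for which $\int Tw\,d\mu=0$ and $\|T\|_{2,w}=1$. Then $\mathbf a_0=T$ and the coordinate vectors $\mathbf a_1,\dots,\mathbf a_d$ are orthonormal. Define
$$\sigma_w^2(T_n)=\|T_n\|_{2,w}^2-\sum_{i=1}^d\langle T_n,\mathbf a_i\rangle_w^2,\qquad\mathcal R_n=1-\frac{\langle T_n,T\rangle_w^2}{\sigma_w^2(T_n)}.$$
For $d=1$ this is the statistic of del Barrio *et al.* (2005). It is invariant under changes of location and scale, so its law is the same throughout $\mathcal H$. In particular, its null quantiles can be simulated under $P$.

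Let $\chi_i$ be the centred solution of the Neumann problem
$$\int A\nabla\chi_i\cdot\nabla\phi\,d\mu=\langle\mathbf a_i,\nabla\phi\rangle_w\qquad\text{for all }\phi\in W^{1,2}(\Omega).$$
It belongs to $C^\infty(\overline\Omega)$. Put $\hat K=K-\sum_{i=0}^d\chi_i\otimes\chi_i$. For $d\le3$, let $\hat\kappa_k$ and $\hat e_k$ be the eigenvalues and orthonormal eigenfunctions of $\hat K$ on the centred functions in $L_2(\mu)$.

**Theorem 5.1.** *Assume* (H)*, and let $w$ and $P$ be as above.*

(i) *If $d\in\{2,3\}$ and $b_n=\mathrm E_P\|v_n\|_{2,w}^2-\sum_{i=0}^d\|\chi_i\|_2^2$, then under the null hypothesis*
$$n\mathcal R_n-b_n\to_d\sum_k\hat\kappa_k(N_k^2-1).$$

(ii) *Let $d\in\{2,3\}$, and let the observations have density $1+n^{-1/2}\zeta\circ T^{-1}$ with respect to $P$, where $\zeta$ is bounded, centred and non-zero in $L_2(\mu)$. Then*
$$n\mathcal R_n-b_n\to_d\sum_k\hat\kappa_k\big((N_k+\langle\zeta,\hat e_k\rangle)^2-1\big).$$
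*At any asymptotic level in $(0,1)$, the test that rejects for large $\mathcal R_n$ has limiting power strictly above that level.*

(iii) *If $d\ge4$, there are constants $b_n$ and $s_n\to\infty$, with $s_n^2$ satisfying the bounds of Proposition 4.3, such that $(n\mathcal R_n-b_n)/s_n\to_dN(0,1)$ under the null hypothesis.*

**Proof.** We sample from $P$. Put $\alpha_i=\langle T_n-T,\mathbf a_i\rangle_w$ and $\Gamma_n=\|T_n-T\|^2_{2,w}$. Then

$$\mathcal R_n=\frac{\Gamma_n-\sum_{i=0}^d\alpha_i^2}{1+2\alpha_0+\Gamma_n-\sum_{i=1}^d\alpha_i^2}.\tag{5.1}$$

Since $T_n-T$ is a gradient, the definition of $\chi_i$ gives the exact identity
$$\alpha_i=\hat\chi_i-\int g^{(i)}(x,T_n(x))\,d\mu(x),\qquad\hat\chi_i=\frac1n\sum_j\chi_i(Z_j),$$
where
$$g^{(i)}(x,y)=\chi_i(T^{-1}(y))-\chi_i(x)-A\nabla\chi_i(x)\cdot(y-T(x)).$$
The function $g^{(i)}$ is of the form (1.2). By Section 4, therefore, $|\mathrm E\alpha_i|+\mathrm E\Gamma_n\lesssim\varepsilon^2$ and

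$$\alpha_i=\hat\chi_i+\mathrm E\alpha_i+O_P(1/n)+\tilde O_P(\varepsilon^2n^{-1/2}).\tag{5.2}$$

(i) Here $\sqrt n\,\varepsilon^2\to0$ at a polynomial rate. So $\sqrt n\,\alpha_i=\sqrt n\,\hat\chi_i+o_P(1)$, the denominator in (5.1) is $1+O_P(n^{-1/2})$, and $n\Gamma_n=o_P(\sqrt n)$. Theorem 4.2 and the law of large numbers give

$$n\mathcal R_n-b_n=\frac1n\sum_{j\ne k}\hat K(Z_j,Z_k)+o_P(1),\tag{5.3}$$

and (i) follows.

(ii) The alternatives are contiguous to $P$, so (5.3) remains valid under them. Le Cam's third lemma shifts $N_k$ by $\langle\zeta,\hat e_k\rangle$; see Gregory (1977).

The quantity $\langle\hat K\zeta,\zeta\rangle$ is the squared distance in $L_2(w\,d\mu)$ from $\nabla L^{-1}\zeta$ to the span of the $\mathbf a_i$. The same holds for every centred function in $L_2(\mu)$, so all $\hat\kappa_k\ge0$.

Suppose that this distance were zero, so that $\nabla L^{-1}\zeta=a+sT$ for some $a\in\mathbb R^d$ and $s\in\mathbb R$. The matrix $A$ carries normals of $\partial\Omega$ to normals of $\partial\Omega'$. The boundary condition would then make the field $y\mapsto a+sy$ tangent to $\partial\Omega'$. The divergence theorem forces $s=0$, and then $a=0$, so that $\zeta=0$.

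Hence $\hat\kappa_k\langle\zeta,\hat e_k\rangle^2>0$ for some $k$. The null limit has a continuous distribution, and $\Pr((N_k+t)^2>x)$ is strictly increasing in $|t|$ for each $x>0$. The assertion on power follows by conditioning on the other coordinates.

(iii) Now $n^{-1/2}\le\varepsilon^2$. By (5.2),
$$\alpha_i^2=(\mathrm E\alpha_i)^2+2\hat\chi_i\mathrm E\alpha_i+O_P(1/n)+\tilde O_P(\varepsilon^4n^{-1/2}).$$
The numerator in (5.1) is $e_n+\tilde O_P(\varepsilon^2n^{-1/2})$, with constants $e_n=\tilde O(\varepsilon^2)$. The denominator is $c_n+2\hat\chi_0+\tilde O_P(\varepsilon^2n^{-1/2})$, with constants $c_n\to1$. Expanding the quotient gives
$$c_n\mathcal R_n=\text{constant}+\Gamma_n+\frac1n\sum_j\chi^{(n)}(Z_j)+O_P(1/n)+\tilde O_P(\varepsilon^4n^{-1/2}),$$
where
$$\chi^{(n)}=-2\sum_{i=0}^d(\mathrm E\alpha_i)\chi_i-2(e_n/c_n)\chi_0=\tilde O(\varepsilon^2).$$
By Remark 4.1, the random main term is asymptotically normal and satisfies the variance bounds of Proposition 4.3. Both errors are negligible compared with its standard deviation. □
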